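# THE TEST ERROR OF ERROR INCLUSIVE SUBSETS FOR NEAREST NEIGHBOR LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machine teaching methods for data subset selection stop once every pool example is either selected or predicted correctly. We study what this *error inclusive* stopping rule costs in test error. Our learner is the nearest neighbor rule under any norm on $\mathbb R^D$. We allow any input density, assume at least three classes with symmetric label noise at rate $p$, and let the pool size grow. The full pool and a uniform subsample then both have expected test error tending to $p$. We prove that, with probability 0.99, every error inclusive subset holding at most an $\alpha$ fraction of the pool has test error

$$\Omega\left(p\cdot\min\left\{\frac1\alpha,\ \left(\frac{\gamma^2}{4(\gamma-1)}\right)^{D/2}\right\}\right),$$

where $\gamma$ is $(\alpha/p)^{2/D}$ clipped to $[4/3,2]$. In particular, staying within a constant factor of the full-data error requires a fraction $\min\{\Omega(1),\,2^{D/2-O(\sqrt D)}p\}$ of the pool. For the Euclidean norm and $\alpha\ge\min\{(4/3)^{D/2}p,\sqrt p\}$, we construct subsets that match the bound up to factors polynomial in $D$.

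## 1 INTRODUCTION

The purpose of data subset selection is to train on less data without losing test accuracy. Test error is hard to control directly, so teaching algorithms control the error on the pool (Dasgupta et al., 2019; Cicalese et al., 2020). The paper *Data Subset Selection via Machine Teaching*, which we call DSS, gives an algorithm for this surrogate problem, with nearly matching lower bounds on subset size and number of queries. Its output is *error inclusive*: the trained model makes no pool errors outside the selected subset.

DSS connects the surrogate to the original goal under one assumption. If adding a correctly predicted example never changes the model, then an error inclusive subset reproduces the model trained on the full pool. The experiments in DSS show that the assumption matters. On SVHN and Fashion MNIST, the selected subsets have almost no pool errors but still lose test accuracy. This raises the question of whether a better teacher could return a small error inclusive subset without that loss.

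In this work, we show that no teacher can, for a classical interpolating learner under label noise. An error inclusive subset must keep a constant fraction of the mislabeled examples. As correctly labeled examples are removed, each mislabeled example controls a larger region. A teacher can resist by keeping the examples that surround mislabeled ones, and we determine how far this helps.

Our main contributions, all for the nearest neighbor learner and large pools, are:

- A lower bound on the test error of every error inclusive subset in terms of its size. It holds for every density, norm, and measurable target, given symmetric noise on at least three classes.
- A matching construction for the Euclidean norm, which determines the exponent of the tradeoff for budgets from $(4/3)^{D/2}$ to $2^{D/2}$ selected points per mislabeled example.
- A tradeoff that is tight up to constants for every norm when $D\ge4\ln(1/p)$ and $\alpha\ge\sqrt p$. There, keeping an $\alpha$ fraction multiplies the test error by $\Theta(1/\alpha)$.

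Section 2 gives the setting and Section 3 the construction. Section 4 presents the lower bound. Sections 5 and 6 discuss related work and limitations, and the proofs are in the appendices.

## 2 SETTING

Fix a norm on $\mathbb R^D$, a probability measure $\mu$ with a density $g$, and a measurable target $f:\mathbb R^D\to\mathcal Y$, where $\mathcal Y$ is finite. The inputs $x_1,\dots,x_m$ are drawn independently from $\mu$.

Each index is independently *corrupted* with probability $p\in(0,1/2)$, and $Z$ denotes the set of corrupted indices. A clean index has $y_i=f(x_i)$. A corrupted index has an independent uniform label in $\mathcal Y\setminus\{f(x_i)\}$.

For nonempty $S\subseteq[m]$, the classifier $L(S)$ predicts the label of the nearest point of $S$, with ties broken by index. We measure test error against the target:

$$\operatorname{err}(S)=\mu\{x:L(S)(x)\ne f(x)\}.$$

Following DSS, $S$ is *error inclusive* if $L(S)(x_i)=y_i$ for all $i\notin S$. This learner interpolates, so the condition is the same as zero pool error.

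All limits take $m\to\infty$ with the other parameters fixed. The letters $c$ and $C$ denote positive absolute constants. As a baseline, the full pool has expected test error $p+o(1)$, and so does a uniform subsample of any fixed fraction. This is the classical calculation of Cover & Hart (1967); see also the proof of Lemma 2.

For a budget $\alpha\in(0,1]$, define

$$\gamma=\min\left\{2,\max\left\{\tfrac43,(\alpha/p)^{2/D}\right\}\right\},\qquad
\varphi=\frac{\gamma^2}{4(\gamma-1)},\qquad
\Psi(\alpha)=\min\left\{\frac1\alpha,\varphi^{D/2}\right\}.$$

As $\gamma$ rises from $4/3$ to $2$, the value $\varphi$ falls from $4/3$ to $1$. We will show that $\Psi(\alpha)$ governs the growth of the test error over the baseline.

## 3 METHOD

### 3.1 MAIN CONSTRUCTION

The construction shows which subsets exist, so it may use $Z$, $f$, and $\mu$. Version (a) works for any norm and omits Step 2. Version (b) is Euclidean and uses all three steps.

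Let $s=6D^{3/2}\gamma^{D/2}$. Let $\mathcal N$ be a $1/8$-net of the Euclidean unit sphere with $|\mathcal N|\le17^D$. For $u\in\mathcal N$, define the cone $K_u=\{w:\langle u,w\rangle\ge\|w\|/4\}$.

1. Sample a *base* $R$ by including each index independently with probability $\alpha$. Set $S_0=Z\cup R$.
2. For each $i\in Z$, add to $S_0$ all pool points in the ball of $\mu$-mass $s/m$ around $x_i$. For each $u\in\mathcal N$, also add the nearest other pool point in $x_i+K_u$, if there is one.
3. Call a location $x$ *unsafe* if its nearest point of $S_0$ is corrupted, or if some pool point $x_i$ with $f(x_i)\ne f(x)$ is at least as close as its nearest base point. If $R$ is empty, every location is unsafe. Return $S=S_0\cup\{i:x_i\text{ is unsafe}\}$.

### 3.2 ANALYSIS

**Theorem 1.** *The returned set $S$ is error inclusive.*

*(a) For any norm and $\alpha\ge\sqrt p$, version (a) satisfies*

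$$\mathbb E|S|\le(3\alpha+o(1))m,\qquad \mathbb E\operatorname{err}(S)\le p/\alpha+o(1).$$

*(b) For the Euclidean norm, $\alpha\ge(4/3)^{D/2}p$, and all large $m$, version (b) satisfies*

$$\mathbb E|S|\le CD^{3/2}\alpha m,\qquad \mathbb E\operatorname{err}(S)\le C\sqrt D\,p\,\Psi(\alpha).$$

*If $\alpha\ge2^{D/2}p$, the error bound improves to $Cp$.*

The proof is in Appendix A. If $\sqrt p\le\alpha<(4/3)^{D/2}p$, then $1/\alpha\le\alpha/p<\varphi^{D/2}$, so $\Psi(\alpha)=1/\alpha$. Thus the two parts give the rate $p\Psi(\alpha)$, up to the stated factors, for every $\alpha\ge\min\{(4/3)^{D/2}p,\sqrt p\}$.

## 4 THEORY

### 4.1 LOWER BOUND

Our main result holds simultaneously for all subsets of a given size. It therefore applies to any teacher, whatever its information, query budget, or running time. It also allows a few pool errors, as the implementation in DSS does.

**Theorem 2.** *Suppose $|\mathcal Y|\ge3$. Fix any norm, density, target, $\alpha\in(0,1]$, and $\delta\in(0,1)$. For all large $m$, the following holds with probability at least $1-\delta$. Every $S$ with $|S|\le\alpha m$ and at most $pm/100$ pool errors satisfies*

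$$\operatorname{err}(S)\ge c\,\delta\,p\,\Psi(\alpha).$$

The theorem is immediate from the next two propositions with $\kappa=1/9$. They are proved in Appendix B.

**Proposition 1.** *Suppose $|\mathcal Y|\ge3$. With probability $1-o(1)$, every $S$ with at most $pm/100$ pool errors has $|S\cap Z|\ge pm/9$.*

**Proposition 2.** *Suppose $|\mathcal Y|\ge2$, and fix $\alpha,\kappa\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta/2-o(1)$, every $S$ with $|S|\le\alpha m$ and $|S\cap Z|\ge\kappa pm$ satisfies*

$$\operatorname{err}(S)\ge\frac{\delta\kappa^4}{10240}\,p\,\Psi(\alpha).$$

Proposition 2 makes no assumption on pool error. It also covers score-based selection whenever the scores retain a constant fraction of the mislabeled examples.

### 4.2 CONSEQUENCES

Table 1 shows the tradeoff when the term $1/\alpha$ is inactive. Zero pool error is already attainable in the first column, while the full-data test error is reached only in the last.

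Table 1: The Euclidean tradeoff, up to factors polynomial in $D$.

| $\gamma$ | $4/3$ | $3/2$ | $7/4$ | $2$ |
|---|---|---|---|---|
| Selected points per corrupted label | $(4/3)^{D/2}$ | $(3/2)^{D/2}$ | $(7/4)^{D/2}$ | $2^{D/2}$ |
| Test error divided by $p$ | $(4/3)^{D/2}$ | $(9/8)^{D/2}$ | $(49/48)^{D/2}$ | $1$ |

**Corollary 1.** *In the setting of Theorem 2, let $K\ge1$ and $K'=K/(c\delta)$. Suppose $D\ge7\ln K'$ and*

$$\alpha<\min\left\{1/K',\ 2^{D/2}e^{-2\sqrt{D\ln K'}}\,p\right\}.$$

*Then for all large $m$, with probability at least $1-\delta$, every error inclusive set of size at most $\alpha m$ has test error greater than $Kp$.*

*Proof.* It suffices to show $\varphi^{D/2}>K'$. If $\gamma=4/3$, this follows from $D\ge7\ln K'$. Otherwise write $\gamma=2-\epsilon$, where $0<\epsilon<2/3$. Since $\gamma/2\ge e^{-\epsilon}$, the assumption on $\alpha$ gives $\epsilon^2>16\ln(K')/D$. Also $\varphi=1+\epsilon^2/(4(\gamma-1))$, so $\ln\varphi\ge\epsilon^2/5$. Hence $(D/2)\ln\varphi>\ln K'$. $\square$

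For $D<7\ln K'$, Proposition 1 already gives a lower bound of the form $2^{D/2-O(\sqrt D)}p$ on the fraction kept, with constants depending on $K'$.

**Corollary 2.** *If $D\ge4\ln(1/p)$ and $\alpha\ge\sqrt p$, then $\Psi(\alpha)=1/\alpha$. Thus Theorems 1(a) and 2 match up to constants for every norm and fixed $\delta$.*

*Proof.* The case $\alpha<(4/3)^{D/2}p$ was checked in Section 3.2. Otherwise $\alpha=p\gamma^{D/2}$, because $2^{D/2}p>1$. The product $\gamma\varphi$ has minimum $27/16$, attained at $\gamma=3/2$. Hence $\alpha\varphi^{D/2}\ge p(27/16)^{D/2}\ge1$. $\square$

## 5 RELATED WORK

Dasgupta et al. (2019), Cicalese et al. (2020), and DSS compare the size of a returned set with an optimal teaching set. The lower bounds in DSS concern the difficulty of finding such a set. Ours concerns its test error, and remains valid when the search is free.

For nearest neighbors, error inclusive sets are the *consistent subsets* of Hart (1968). Gottlieb et al. (2018) and Flores-Velazco & Mount (2019) give guarantees on their size. Sample compression (Littlestone & Warmuth, 1986) bounds their error from above by $O(\alpha\log(e/\alpha))$, which improves as the subset shrinks. Theorem 2 bounds the error from below, and the bound grows as the subset shrinks. We know of no published lower bound of this kind for all consistent subsets.

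A classical way to protect the decision boundary is to keep Gabriel graph neighbors, of which a typical point has about $2^D$ (Devroye, 1988). Our threshold is the square root of this number. Methods that remove or relabel noisy examples (Wilson, 1972; Kontorovich et al., 2017) give up zero pool error and are not subject to our bound.

Other limits on data selection concern score-based pruning (Ayed & Hayou, 2023) or competing with the subset that is best for the population (Inane et al., 2026).

We take the idea of bounding intersections of norm balls with the sharp Young inequality from Arias-de-Reyna, Ball & Villa (1998). Proposition 1 is a compression argument, and Lemma 5 is a variant of Rosenthal's (1970) inequality.

## 6 DISCUSSION

For nearest neighbors under label noise, a small error inclusive subset can be much worse than a random subset of the same size. The cause is the stopping rule, so a better teaching algorithm cannot remove the loss. This suggests a mechanism for the SVHN and Fashion MNIST observations in DSS, although we prove nothing about neural networks.

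Our results are asymptotic in $m$, and the constants are not optimized. With two classes, we prove the lower bound only for subsets assumed to keep a constant fraction of the corrupted examples. Removing that assumption and treating $k$-nearest neighbor learners are natural next steps.

## A UPPER BOUND PROOFS

Throughout the appendices, $B(x,r)$ is an open ball. Spheres have $\mu$-measure zero, since $\mu$ has a density.

### A.1 ERROR INCLUSIVITY

**Lemma 1.** *The returned set is error inclusive, and its test error is at most the $\mu$-mass of the unsafe locations.*

*Proof.* Let $x$ be safe. Its nearest point of $S_0$ is clean, and Step 3 adds only clean points, so its nearest point of $S$ is clean. That point is no farther than the nearest base point, so its label is $f(x)$. Every pool point outside $S$ is both clean and safe. $\square$

### A.2 PROBABILITY OF BEING UNSAFE

For version (b), define *normalized volume* so that the Euclidean unit ball has volume one. Let $\sigma(k)$ be the fraction of the unit sphere whose first coordinate is at least $k\in[0,1)$. Then

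$$\sigma(k)\ge\frac{(1-k^2)^{D/2}}{3\sqrt D}.\tag{1}$$

Indeed, the cap projects onto a $(D-1)$-dimensional disc of radius $\sqrt{1-k^2}$, and the ordinary unit ball volumes satisfy $\omega_{D-1}/\omega_D\ge\sqrt{D/(2\pi)}$.

Let $\beta=4^{-D}\sigma(1/4)$. Let $\ell(t)$ be the normalized volume of $B(x,t^{1/D})\cap B(z,s^{1/D})$ when $\|x-z\|=t^{1/D}$. Set $I=1/\alpha$ for version (a), and for version (b) set

$$I=\int_0^\infty\exp\big(-\max\{\alpha t,\ell(t),\beta t\}\big)\,dt.$$

**Lemma 2.** *The expected mass of the unsafe locations is at most $pI+o(1)$. So is the expected fraction of the pool added in Step 3.*

*Proof.* Fix a location $x$. We give necessary conditions for being unsafe that involve only pool points independent of $x$. There are $m$ such points for a test location and $m-1$ for a pool point outside $S_0$, so one calculation proves both claims.

By the Lebesgue differentiation theorem, $\mu$-almost every $x$ has $g(x)>0$ and satisfies $\mu(B(x,r)\cap\{f\ne f(x)\})=o(\mu(B(x,r)))$ as $r\to0$. Almost every $x$ also satisfies, for each fixed $M$,

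$$\sup_{E\subseteq B(x,Mm^{-1/D})}m\,|\mu(E)-g(x)\operatorname{vol}(E)|\to0.\tag{2}$$

Assume $x$ has these properties.

For fixed $T$, the ball of mass $T/m$ around $x$ contains a base point with probability $1-e^{-\alpha T}+o(1)$. It contains a point of another true class with probability $o(1)$. Letting $T\to\infty$ shows that the second cause of being unsafe, and an empty base, have probability $o(1)$. This also proves the baseline in Section 2, since the nearest base point is corrupted with probability $p$.

Now suppose the nearest point of $S_0$ is a corrupted point $z$, and let $\rho=\|x-z\|$. Then:

1. The ball $B(x,\rho)$ contains no base point.
2. In version (b), its intersection with the ball of mass $s/m$ around $z$ contains no pool point.
3. In version (b), $(z+K_u)\cap B(z,\rho/4)$ contains no pool point besides $z$, where $u\in\mathcal N$ is nearest to $(x-z)/\rho$.

The first two hold by construction. If the third failed, Step 2 would select a point $z+w$ with $w\in K_u$ and $0<\|w\|<\rho/4$. Then $\langle x-z,w\rangle\ge\rho\|w\|/8>\|w\|^2/2$, so this point would be closer to $x$ than $z$ is.

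For $z\sim\mu$, the quantity $t=m\mu(B(x,\rho))$ is uniform on $[0,m]$. The expected number of corrupted points satisfying the conditions is therefore at most $p\int_0^mP_m(x,t)\,dt$, where $P_m(x,t)$ is the probability of the conditions given $t$. The first condition gives

$$P_m(x,t)\le(1-\alpha t/m)^{m-2}\le e^{-\alpha t/2}\qquad(m\ge4).$$

For fixed $t$, (2) shows that the regions in the other two conditions have masses $(\ell(t)+o(1))/m$ and $(\beta t+o(1))/m$, uniformly in $z$. Thus $\limsup P_m(x,t)$ is at most $e^{-\alpha t}$ in version (a), and at most the integrand of $I$ in version (b). The reverse Fatou lemma in $(x,t)$ completes the proof. $\square$

**Lemma 3.** *In version (b), $I\le\min\{1/\alpha,C\sqrt D\,\varphi^{D/2}\}$. If $\gamma=2$, then $I\le C$.*

*Proof.* The bound $1/\alpha$ is immediate. Write $t=\tau\varphi^{D/2}$, and first suppose $\tau\le6D^{3/2}$. Put $\rho=t^{1/D}$ and $a=\tau^{1/D}\sqrt\gamma\le s^{1/D}$.

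Consider the sector of $B(z,a)$ whose directions have cosine greater than $a/(2\rho)$ with $x-z$. It lies in $B(x,\rho)$. Since $1-a^2/(4\rho^2)=1/\gamma$, inequality (1) shows that its normalized volume is at least $\tau/(3\sqrt D)$. Balls tangent at $z$ on the same side are nested, so $\ell$ is nondecreasing. Hence, for all $t$,

$$\ell(t)\ge\min\left\{\frac{t}{3\sqrt D\,\varphi^{D/2}},\,2D\right\}.$$

It follows that

$$I\le3\sqrt D\,\varphi^{D/2}+\int_0^\infty e^{-\max\{2D,\beta t\}}dt
=3\sqrt D\,\varphi^{D/2}+\frac{(2D+1)e^{-2D}}{\beta}.$$

The last term is bounded by an absolute constant, because $\beta\ge5^{-D}/(3\sqrt D)$ and $5<e^2$.

If $\gamma=2$, then $a=\sqrt2\rho$, and $B(z,a)$ contains the half of $B(x,\rho)$ facing $z$. Thus $\ell(t)\ge\min\{t/2,2D\}$, and the first term can be replaced by $2$. $\square$

### A.3 SIZE OF THE RETURNED SUBSET

*Proof of Theorem 1.* Lemmas 1–3 give error inclusivity and the error bounds. In version (a), the expected fraction selected is at most $p+\alpha+p/\alpha+o(1)\le3\alpha+o(1)$.

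In version (b), each corrupted point contributes at most $s$ points from its ball in expectation. A cone contributes a further point only if it contains no other pool point inside that ball. By (2) and dominated convergence, this has probability $e^{-s\sigma(1/4)}+o(1)$. By (1) and $\gamma\ge4/3$,

$$|\mathcal N|\,e^{-s\sigma(1/4)}\le17^D\exp\big(-2D(5/4)^{D/2}\big)\le C.$$

Therefore $\mathbb E|S|/m\le\alpha+p(1+s+C+I)+o(1)$. Since $\varphi\le\gamma$ and $p\gamma^{D/2}\le\alpha$, this is $O(D^{3/2}\alpha)$. $\square$

## B LOWER BOUND PROOFS

### B.1 CORRUPTED EXAMPLES MUST BE KEPT

An omitted corrupted point can receive its noisy label from another corrupted point or from a clean point of a different class. We first show that few clean points can play the second role.

Let $H$ be the binary entropy in bits. Choose $0<\eta\le p/300$ with $H(4\eta)\le p/10$. By inner regularity, there are compact sets $F_y\subseteq f^{-1}(y)$ whose union $F$ has mass at least $1-\eta$. Choose $\epsilon>0$ smaller than the distance between any two of these sets.

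Call $i\in S$ *exposed* if $x_i\in F$ and $x_i$ lies on the boundary of an open ball of radius $\epsilon$ that contains no point of $S$.

**Lemma 4.** *With probability $1-o(1)$, every $S$ has at most $2\eta m$ exposed points.*

*Proof.* For a finite set $\Gamma$, write $\Gamma_t$ for its open $t$-neighborhood. We use the following standard inequality (Kneser, 1951):

$$\operatorname{vol}(\Gamma_{\lambda t})\le\lambda^D\operatorname{vol}(\Gamma_t)\qquad(\lambda\ge1).$$

To see that it holds for any norm, assign each location to its nearest center in $\Gamma$, breaking ties by a fixed order. Each region is star-shaped about its center. Shrinking its part of $\Gamma_{\lambda t}$ by the factor $\lambda$ therefore gives a subset of its part of $\Gamma_t$.

Given $S$, choose a witnessing ball for each exposed point and let $\Gamma$ be the set of centers. Every exposed point has distance exactly $\epsilon$ from $\Gamma$. Fix a grid of cubes with diameter less than $\theta<\epsilon$. The cubes containing exposed points lie in $\Gamma_{\epsilon+\theta}\setminus\Gamma_{\epsilon-\theta}$, which has volume at most

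$$\left[\left(\frac{\epsilon+\theta}{\epsilon-\theta}\right)^D-1\right]\operatorname{vol}\big(F+B(0,2\epsilon)\big).$$

By absolute continuity, we can choose $\theta$, independently of $S$ and $m$, so that every set of at most this volume has $\mu$-mass at most $\eta$. Only finitely many grid cubes meet $F$. By the law of large numbers, with probability $1-o(1)$, every union of these cubes with mass at most $\eta$ contains at most $2\eta m$ pool points. $\square$

*Proof of Proposition 1.* Condition on the inputs and on $Z$, and write $n=|Z|$. With probability $1-o(1)$, the conclusion of Lemma 4 holds, $n\ge0.9pm$, and at most $2\eta m$ inputs lie outside $F$. The corrupted labels remain independent, and each takes any given value with probability at most $1/2$.

Suppose $S$ has at most $pm/100$ pool errors and $A=S\cap Z$ has size at most $n/8$. Let $T$ consist of the clean points of $S$ that are exposed or outside $F$. Let $E$ consist of the corrupted points that are pool errors or outside $F$. Then

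$$|T|\le4\eta m,\qquad |E|\le pm/100+2\eta m\le n/50.$$

Take $i\in Z\setminus(A\cup E)$, and let $k$ be its nearest point of $S$, so that $y_k=y_i$. We claim that $k\in A\cup T$. Only the case of a clean $k$ with $x_k\in F$ needs an argument. In that case $f(x_k)=y_i\ne f(x_i)$, so $\|x_i-x_k\|>\epsilon$. The ball $B(x_i,\|x_i-x_k\|)$ contains no point of $S$, and it contains a ball of radius $\epsilon$ with $x_k$ on its boundary. Thus $k$ is exposed.

Consequently, every label in $Z\setminus(A\cup E)$ equals the label of the nearest point in $A\cup T$. For a fixed triple $(A,T,E)$, condition also on the labels in $A$. At least $0.855n$ independent labels must then take prescribed values, which has probability at most $2^{-0.855n}$. The number of triples is at most

$$2^{H(1/8)n+H(1/50)n+H(4\eta)m}\le2^{0.8n}.$$

By a union bound, with probability $1-o(1)$ no such $S$ exists. Finally, $n/8\ge pm/9$. $\square$

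### B.2 TWO INEQUALITIES

**Lemma 5.** *Let $W=\sum_k\xi_k$ be a finite sum of independent, bounded, nonnegative random variables with $\mathbb EW\le a$. For $1\le q\le3$,*

$$\mathbb E(W-2a)_+^q\le2\sum_k\mathbb E\xi_k^q.$$

*Proof.* The case $q=1$ is immediate. Otherwise let $h(w)=(w-2a)_+^{q-1}$. This function is nondecreasing and satisfies $h(w+t)\le2h(w)+2t^{q-1}$ for $t\ge0$. By independence,

$$\mathbb E[Wh(W)]\le2\sum_k\mathbb E\xi_k\;\mathbb Eh(W-\xi_k)+2\sum_k\mathbb E\xi_k^q
\le2a\,\mathbb Eh(W)+2\sum_k\mathbb E\xi_k^q.$$

Subtracting $2a\,\mathbb Eh(W)$ gives the result. $\square$

**Lemma 6.** *For $q\ge1$, let $Y_q=4q^q/(q+1)^{q+1}$. Every measurable $B\subseteq\mathbb R^D$ of finite volume satisfies*

$$\int(\mathbf 1_B*\mathbf 1_B)^q\le Y_q^{D/2}\operatorname{vol}(B)^{q+1}.$$

*Proof.* For $q=1$, equality holds by Fubini's theorem. For $q>1$, let $r=2q/(q+1)$, and let primes denote conjugate exponents. The sharp Young inequality (Beckner, 1975; Brascamp & Lieb, 1976) states that

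$$\|u*w\|_q\le(A_r^2A_{q'})^D\|u\|_r\|w\|_r,\qquad A_t^2=\frac{t^{1/t}}{(t')^{1/t'}}.$$

Apply it with $u=w=\mathbf 1_B$ and take $q$th powers. Since $r'=2q'$,

$$(A_r^4A_{q'}^2)^q=\frac{r^{q+1}}q\left(\frac{q'}{r'}\right)^{q-1}=Y_q.\qquad\square$$

### B.3 KEPT CORRUPTED EXAMPLES CAUSE TEST ERRORS

*Proof of Proposition 2.* We place a small neighborhood around each corrupted point and show that no $\alpha m$ pool points can cover much of these neighborhoods. Set

$$q=\frac1{\gamma-1}\in[1,3],\qquad v=\frac{\delta\kappa^3}{2048}\,\Psi(\alpha).$$

Substituting $\gamma=(q+1)/q$ gives $\gamma^{q-1}Y_q=1/\varphi$. Either $\alpha/p\le\gamma^{D/2}$ or $q=1$, so in all cases

$$(\alpha/p)^{q-1}Y_q^{D/2}\le\varphi^{-D/2}.\tag{3}$$

**Neighborhoods.** Partition $\{g>0\}$ into the countably many cells $\{2^j\le g<2^{j+1},\ f=y\}$. Write $\Omega(x)$ for the cell containing $x$. On a cell with index $j$, define the radius $\rho$ by

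$$m\,2^{j+1}\operatorname{vol}(B(0,\rho))=v.$$

Write $x\sim z$ if $x$ and $z$ share a cell and their distance is less than its radius. Define

$$\Lambda(z,z')=m\,\mu\{x:x\sim z\text{ and }x\sim z'\}.$$

This vanishes unless $z$ and $z'$ share a cell. In that case it is at most $m2^{j+1}(\mathbf 1_B*\mathbf 1_B)(z-z')$, where $B=B(0,\rho)$. Lemma 6 therefore gives, for every $z$,

$$m\int\Lambda(z,z')\,d\mu(z')\le v^2,\qquad
m\int\Lambda(z,z')^q\,d\mu(z')\le Y_q^{D/2}v^{q+1}.\tag{4}$$

By the Lebesgue differentiation theorem, for $\mu$-almost every $x$,

$$\Lambda(x,x)\to\frac{v\,g(x)}{2^{j+1}}\ge\frac v2,\qquad m\,\mu\big(B(x,\rho)\setminus\Omega(x)\big)\to0.$$

Let $U$ be the set of locations $x$ for which $B(x,\rho)\setminus\Omega(x)$ contains a pool point. Define

$$\Delta=m\,\mu(U)+\sum_{i=1}^m\big(v/2-\Lambda(x_i,x_i)\big)_+.$$

This quantity does not depend on $S$, and dominated convergence gives $\mathbb E\Delta=o(m)$.

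**A bound for every subset.** Suppose $x\notin U$, and suppose exactly one $k\in S$ has $x\sim x_k$. Then $x_k$ is the nearest point of $S$ to $x$. If $k$ is corrupted, $x$ is misclassified, because $y_k\ne f(x_k)=f(x)$. The sets of such locations are disjoint for different $k$. With

$$W_i=\sum_{k\in Z\setminus\{i\}}\Lambda(x_i,x_k),$$

a union bound inside each neighborhood gives

$$m\operatorname{err}(S)\ge\frac v2|S\cap Z|-\sum_{i\in S}W_i-\Delta.\tag{5}$$

**Controlling the overlaps.** Given $x_i$, the variable $W_i$ is a sum of independent terms $\mathbf 1[k\in Z]\Lambda(x_i,x_k)$. By (4), its mean is at most $pv^2$. Lemma 5 and (4) give

$$\mathbb E(W_i-2pv^2)_+^q\le2pY_q^{D/2}v^{q+1}.$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{i=1}^m(W_i-2pv^2)_+^q\le\frac4\delta\,mp\,Y_q^{D/2}v^{q+1}.$$

On this event, Hölder's inequality and (3) show that every $S$ with $|S|\le\alpha m$ satisfies

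$$
\begin{aligned}
\sum_{i\in S}W_i
&\le2\alpha mpv^2+(\alpha m)^{1-1/q}\left(\frac4\delta\,mp\,Y_q^{D/2}v^{q+1}\right)^{1/q}\\
&\le pmv\left[2\alpha v+\left(\frac{4v}{\delta\varphi^{D/2}}\right)^{1/q}\right].
\end{aligned}
$$

The first term in brackets is at most $\kappa/8$, since $\Psi(\alpha)\le1/\alpha$. The second is at most $(\kappa^3/512)^{1/q}\le\kappa/8$, since $\Psi(\alpha)\le\varphi^{D/2}$ and $q\le3$. Hence $\sum_{i\in S}W_i\le\kappa pmv/4$.

With probability $1-o(1)$, we also have $\Delta\le\kappa pmv/20$. If $|S\cap Z|\ge\kappa pm$, then (5) yields

$$\operatorname{err}(S)\ge\kappa pv\left(\frac12-\frac14-\frac1{20}\right)=\frac{\delta\kappa^4}{10240}\,p\,\Psi(\alpha).\qquad\square$$
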